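# Structural Data De-anonymization: A Short Proof of the Conditions for Perfect Recovery

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the theorem of Ji, Li, Srivatsa, and Beyah on perfect De-Anonymization (DA). It gives conditions under which the true correspondence between two edge-sampled copies of a random graph is, with high probability, the only one that minimizes the number of mismatched edges. First, we give a short, self-contained proof in the model used in their calculations, where edges are independent but may have different probabilities. The proof rests on one observation: two events of the form "this edge is mapped to a non-edge" either are mutually exclusive or concern disjoint sets of vertex pairs. This removes the cycle analysis from the closest earlier proofs. Second, in the same model, we derive their conditions for (1−ε)-perfect DA from the same estimate. Finally, we prove the perfect DA theorem, with a larger constant, for graphs generated by stub matching with loops deleted and parallel edges merged.

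**Keywords:** De-anonymization; graph alignment; inhomogeneous random graphs; correlation inequalities

## 1. INTRODUCTION

An adversary who holds an anonymized graph and a labeled graph on the same users can search for the correspondence under which the two agree best. Pedarsani and Grossglauser [2] gave conditions for this attack to succeed when both graphs are sampled from one Erdős–Rényi (ER) graph. Ji et al. [1] allowed the edge probabilities to vary between bounds $l$ and $h$. Their main theorem is [1, Theorem 2], with [1, Theorem 4] as its version for unequal sampling rates. It says that the attack identifies every user if $l$, $h$, and the sampling rates satisfy a balance condition and an explicit function $f$ of them is at least a suitable multiple of $(\ln n)/n$.

The difficulty is dependence. A wrong correspondence $\sigma$ compares the pair $e$ with $\sigma e$, the pair $\sigma e$ with $\sigma^2e$, and so on around a cycle, so consecutive comparisons share randomness. The proof sketch in [1] adds the mismatches as if they were independent. In general they are not: if nothing is lost in sampling and $\sigma$ swaps two users, the mismatches at $e$ and $\sigma e$ coincide. The closest rigorous treatments enumerate or color the cycles [3][4][5][6]. We show that this is unnecessary. Our contributions are the following.

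- For independent edges, we prove the main theorem of [1] for equal and unequal sampling rates. We keep its balance condition and need only $f\ge(1+\delta)(\ln n)/n$ for a fixed $\delta>0$. The whole proof is in Appendices A and B. Its tools are Markov's inequality, a short induction, and a union bound.
- In the same model, we obtain the (1−ε)-perfect DA theorems of [1] as corollaries.
- Since [1] motivates its edge probabilities by the configuration model, we also prove the main theorem for stub matching, with loops deleted, parallel edges merged, and a larger constant. The independent-edge proof does not use this supplement.

Section 2 reviews earlier proofs, and Section 3 fixes the model. Section 4 states the results, Section 5 discusses them, and Section 6 concludes.

## 2. RELATED WORK

### 2.1 Homogeneous Graphs

The closest work is by Cullina and Kiyavash [3], who treat correlated ER graphs. They condition on one graph and apply an exponential Markov bound, which leaves the generating function of the number of edges mapped to non-edges. They evaluate this function cycle by cycle, using two bijective identities for cyclic sequences, a closed form, and a norm inequality [3, Section 5.1]. Later work [4][5] finds sharp thresholds in broad ER regimes, in part by comparing long cycles with cycles of length two.

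### 2.2 Inhomogeneous Graphs

For sparse graphs with two communities, Onaran, Garg, and Erkip [6] 3-color the cycles to obtain three sums of independent terms. This costs a factor of three in the exponent. Lyzinski and Sussman [7] apply McDiarmid's inequality to centered adjacency matrices. Their argument needs average edge covariances much larger than $\sqrt{(\ln n)/n}$, so it misses the sparse range of [1]. Rácz and Sridhar [8] allow general edge probabilities up to $n^{-\alpha+o(1)}$ with $\alpha>1/2$, but they analyze a different attack, based on $k$-cores.

### 2.3 Remarks

(i) Our conditioning step and union bound follow [3], and our exponent $q$ equals theirs when $l=h$.

(ii) Our induction deletes the factors that depend on the newest event, as in Boppana and Spencer's proof of Janson's inequality [9]. Families in which dependent events are mutually exclusive are familiar from Shearer's work on the local lemma [10], and they are the simplest case of Suen's inequality [11]. We claim no novelty for this device.

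(iii) Our contribution is to notice that the device applies here. One paragraph then replaces the cycle combinatorics of [3], and unequal edge probabilities need no extra argument. We are not aware of an earlier use of it for this problem.

## 3. SYSTEM MODEL

### 3.1 Data Model

Let $G=(V,E)$ be a random graph on $V=\{1,\dots,n\}$. A *pair* is a two-element subset of $V$. Except in Section 4.4 and Appendix D, each pair $e$ belongs to $E$ independently with probability $p_e\in[l,h]$. In [1], $p_{\{i,j\}}=d_id_j/(2m-1)$ for a degree sequence with sum $2m$. We allow arbitrary values.

The anonymized edge set $A$ and the auxiliary edge set $B$ are *projections* of $E$. Each edge is kept in $A$ with probability $a$ and in $B$ with probability $b$, with all choices independent. These rates are called $p_a$ and $p_u$ in [1].

All parameters may depend on $n$. We assume $0<l\le h<1$ and $0<a,b\le1$, as the balance condition below requires. We write a.a.s. for "with probability tending to 1 as $n\to\infty$".

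### 3.2 DA Attack

A DA scheme is a permutation $\sigma$ of $V$, and it acts on pairs by $\sigma\{i,j\}=\{\sigma(i),\sigma(j)\}$. We label the users so that the correct scheme $\sigma_0$ is the identity. A user or pair is *moved* if $\sigma$ does not fix it. At most $n^k$ schemes move exactly $k$ users, and every $\sigma\ne\sigma_0$ moves at least two.

The DA error of [1] counts each mismatched pair once at each endpoint:
$$\Psi_\sigma=2\,|\sigma A\,\triangle\,B|=2|A|+2|B|-4\,|\sigma A\cap B|.\tag{1}$$
Let $\mathcal E_\sigma$ be the event $\Psi_\sigma\le\Psi_{\sigma_0}$, and let $\mathcal E=\bigcup_{\sigma\ne\sigma_0}\mathcal E_\sigma$. Outside $\mathcal E$, the correct scheme is the unique minimizer.

## 4. DA QUANTIFICATION

### 4.1 Preliminaries

The hypotheses of [1] involve
$$x=l(a+b-2hab),\qquad y=h(a+b-2ab),\qquad f=\frac{(x-y)^2}{4(x+y)},$$
and the *balance condition*
$$\frac{ab}{a+b}>\frac{h-l}{2h(1-l)}.\tag{2}$$
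Since $x-y=2abh(1-l)-(h-l)(a+b)$, condition (2) says that $x>y$.

Our proof produces the exponent
$$q=lab\left(\sqrt{1-h+w}-\sqrt w\right)^2,\qquad\text{where } w=h(1-a)(1-b).$$

**Lemma 1.** *If $\sigma$ moves $k$ users, then $\Pr(\mathcal E_\sigma)\le\exp(-qk(n-2)/2)$.*

Appendix A proves this lemma. What remains is to check that (2) implies $q\ge2f$ and to sum over $\sigma$.

### 4.2 Perfect DA Quantification

#### 4.2.1 Same Projection Probability

For $a=b=\wp$, condition (2) becomes $\wp>\frac{h-l}{h-hl}$, and $f$ becomes
$$f_\wp=\frac{\wp\,[\,l(1-h\wp)-h(1-\wp)\,]^2}{2\,[\,l(1-h\wp)+h(1-\wp)\,]}.$$

**Theorem 1** ([1, Theorem 2]). *Let $G$ have independent edges and let $a=b=\wp>\frac{h-l}{h-hl}$. If $f_\wp\ge\frac{(k+3)\ln n+1}{kn}$ for all $2\le k\le n$, then $\Pr(\mathcal E)=O(n^{-3})$. In particular, a.a.s. $\Psi_\sigma>\Psi_{\sigma_0}$ for every $\sigma\ne\sigma_0$.*

In [1] the condition on $f_\wp$ is written with $\Omega(\cdot)$. Theorem 1 shows that the implied constant can be taken to be 1. It cannot be arbitrarily small, as Section 5 explains.

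#### 4.2.2 Different Projection Probabilities

The next statement allows any $a$ and $b$, equal or not.

**Theorem 2.** *Let $G$ have independent edges and assume (2).*

*(i) If $\sigma$ moves $k$ users, then $\Pr(\mathcal E_\sigma)\le\exp(-fk(n-2))$.*

*(ii) If $f\ge(1+\delta)(\ln n)/n$ for a fixed $\delta>0$, then $\Pr(\mathcal E)=O(n^{-2\delta})$.*

The bound in (i) tends to zero when $f=\Omega\big(\frac{2\ln n+1}{kn}\big)$, which gives [1, Theorems 1 and 3]. At $k=2$, the hypothesis $f\ge\frac{(k+3)\ln n+1}{kn}$ implies that of (ii) with $\delta=3/2$. Hence (ii) contains both Theorem 1 and [1, Theorem 4]. The proof is in Appendix B.

### 4.3 (1−ε)-Perfect DA Quantification

Suppose now that up to $\epsilon n$ wrong mappings are acceptable, where $0<\epsilon\le1$.

**Theorem 3** ([1, Theorems 5 and 6]). *Let $G$ have independent edges and assume (2).*

*(i) If $f\ge\frac{2\ln n+1}{\epsilon n^2}$, then $\Pr(\mathcal E_\sigma)=O(n^{-2})$ for each $\sigma$ that moves more than $\epsilon n$ users.*

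*(ii) If $f\ge\frac{(\epsilon n+3)\ln n+1}{\epsilon n^2}$, then a.a.s. $\Psi_\sigma>\Psi_{\sigma_0}$ for all such $\sigma$ simultaneously.*

Appendix C derives this from Theorem 2(i).

### 4.4 Perfect DA under Stub Matching

The configuration model can also be taken literally. Give user $i$ exactly $d_i\ge1$ stubs and match the $2m$ stubs uniformly at random. Form $G$ by deleting loops and merging parallel edges, and project as before. As in [1], let $l$ and $h<1$ be the least and greatest of the numbers $p_{\{i,j\}}=d_id_j/(2m-1)$.

**Theorem 4.** *In this model, $\Pr(\mathcal E)\to0$ if $lab\ge2^{16}(\ln n)/n$. In particular, this holds under (2) when $f\ge2^{15}(\ln n)/n$.*

The edges are now dependent, so Appendix D replaces the induction by a standard martingale estimate. The constant is not optimized.

## 5. IMPLICATIONS AND DISCUSSION

**The balance condition serves only to compare exponents.** Lemma 1 does not use (2). For independent edges, the union bound in Appendix B therefore gives $\Pr(\mathcal E)\to0$ whenever $nq-2\ln n\to\infty$, however large $h/l$ is. For $l=h$ this is the condition of [3, Theorem 1], so avoiding the cycle analysis costs nothing in that condition.

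**The constant in Theorem 2(ii) is within a factor of two of the best possible.** Take $a=b=1$ and $l=h\sim\gamma(\ln n)/n$ with fixed $0<\gamma<1$. Then (2) holds and $f\sim\frac\gamma2(\ln n)/n$. However, $G$ a.a.s. has at least two isolated vertices [12], and swapping them ties with $\sigma_0$.

## 6. CONCLUSION AND FUTURE WORK

For independent edges, the perfect DA theorem of [1] reduces to a lower-tail bound for the number of edges that a wrong scheme maps to non-edges. The only dependence among the events being counted comes from mutual exclusion, which works in favor of that bound. We leave open whether an equally short argument can remove the remaining factor of two. We have also not treated uniformly random simple graphs with prescribed degrees.

## APPENDIX

## A. PROOF OF LEMMA 1

Put $S=A\setminus\sigma A$ and $T=\sigma A\setminus A$. Since $|\sigma A|=|A|$, these disjoint sets have the same size $R$. By (1), $\mathcal E_\sigma$ is the event $|B\cap T|\ge|B\cap S|$. Hence, for $0<z\le1$,
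$$\mathbf 1[\mathcal E_\sigma]\le z^{|B\cap S|-|B\cap T|}.\tag{3}$$

**Step 1: average over $B$.** Given $A$, the pairs belong to $B$ independently. A pair in $S$ does so with probability $b$, and a pair $e\in T$ with probability
$$\frac{p_e(1-a)b}{1-p_ea}\le\beta:=\frac{h(1-a)b}{1-ha}<b.$$
Let $P=b(1-\beta)$ and $Q=\beta(1-b)$, so that $0\le Q<P\le1$. By (3),
$$\Pr(\mathcal E_\sigma\mid A)\le\big[(1-b+bz)(1-\beta+\beta/z)\big]^R=(1-P-Q+Pz+Q/z)^R.$$
Take $z=\sqrt{Q/P}$, or let $z\downarrow0$ if $Q=0$. With the convention $0^0=1$, this gives
$$\Pr(\mathcal E_\sigma)\le\mathbb E\,(1-\theta)^R,\qquad\theta=\big(\sqrt P-\sqrt Q\big)^2\in(0,1].$$

**Step 2: average over $A$.** For each of the $M$ moved pairs $e$, let $I_e=\mathbf 1[e\in A,\ \sigma e\notin A]$. Then $R=\sum_eI_e$, so $(1-\theta)^R=\prod_e(1-\theta I_e)$. Since $(1-ha)P=b(1-h+w)$ and $(1-ha)Q=bw$,
$$\theta\,\mathbb EI_e\ge\theta\,la(1-ha)=q.$$

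Multiply in the factors one at a time, in any order. Let $Z$ be the product formed before $e$, and let $Z'\ge Z$ be the same product without any factors indexed by $\sigma e$ or $\sigma^{-1}e$. The product $Z'$ does not involve the status of $e$ or $\sigma e$, so it is independent of $I_e$. Moreover, **$I_e=1$ forces $I_{\sigma e}=I_{\sigma^{-1}e}=0$**, because the first needs $\sigma e\in A$ and the second needs $e\notin A$. Thus $I_eZ=I_eZ'$, and
$$\mathbb E\big[Z(1-\theta I_e)\big]=\mathbb EZ-\theta\,\mathbb EI_e\,\mathbb EZ'\le(1-q)\,\mathbb EZ.$$
By induction, $\Pr(\mathcal E_\sigma)\le(1-q)^M\le\exp(-qM)$.

Finally, if $i$ is moved and $j\notin\{i,\sigma(i)\}$, then $\{i,j\}$ is moved, since its image contains $\sigma(i)$. This counts each pair at most twice, so $M\ge k(n-2)/2$. ∎

## B. PROOF OF THEOREMS 1 AND 2

Put $s=1-a$, $t=1-b$, and $c=s/a+t/b$. Then $x=lab(c+2-2h)$ and $y=habc\ge labc$. Under (2), it follows that
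$$0<x-y\le2lab(1-h),\qquad x+y\ge2lab(1-h+c).$$
Since $w\le st$, we have $2\sqrt w+2w\le s+t+s^2+t^2\le\frac s{1-s}+\frac t{1-t}=c$. Together with $1-h+w\le1$, this gives $(\sqrt{1-h+w}+\sqrt w)^2\le1-h+c$. Therefore
$$2f\le\frac{lab(1-h)^2}{1-h+c}\le\frac{lab(1-h)^2}{(\sqrt{1-h+w}+\sqrt w)^2}=q.$$
Lemma 1 now yields Theorem 2(i).

Summing Lemma 1 over all $\sigma\ne\sigma_0$ gives
$$\Pr(\mathcal E)\le\sum_{k=2}^n\lambda^k,\qquad\lambda=n\exp(-q(n-2)/2).$$
If $q\ge2f\ge2(1+\delta)(\ln n)/n$, then $\lambda=O(n^{-\delta})$ and the sum is $O(n^{-2\delta})$. This proves Theorem 2(ii). Theorem 1 follows on taking $a=b$ and $\delta=3/2$. ∎

## C. PROOF OF THEOREM 3

Let $k>\epsilon n$. In case (i) we have $fkn\ge2\ln n$, so Theorem 2(i) gives $\Pr(\mathcal E_\sigma)\le n^{-2+4/n}$.

In case (ii) we have $fkn\ge(k+3)\ln n$. The probability that $\mathcal E_\sigma$ occurs for some $\sigma$ moving more than $\epsilon n$ users is then at most the geometric sum
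$$\sum_{k=1}^nn^{k-(k+3)(1-2/n)}\le\frac{n^{-1+6/n}}{1-n^{-2/n}}=O\!\left(\frac1{\ln n}\right).\qquad∎$$

## D. PROOF OF THEOREM 4

The second claim follows from the first because $2f\le q\le lab$ under (2).

For every $i$, we have $d_i\ge\sum_{j\ne i}p_{\{i,j\}}\ge l(n-1)\to\infty$. Since $h<1$, the maximum degree $\Delta$ is therefore $o(m)$. Fix a scheme $\sigma$ that moves $k\ge2$ users, and let $D\ge kl(n-1)$ be their total number of stubs. Split the moved edges of $G$ into
$$F_1=\{e\in E:\sigma e\notin E\},\qquad F_2=\{e\in E:\sigma e\in E,\ \sigma e\ne e\}.$$
Then $|F_1|+|F_2|\le D$. All $o(1)$ terms below are uniform in $\sigma$.

**Step 1: $F_1$ is large on average.** Write a moved pair as $e=\{i,j\}$ and its image as $\{i',j'\}$, choosing the names so that $i\notin\sigma e$ and $i'\notin e$. Condition on a given stub of $i$ being matched to a given stub of $j$, which has probability $1/(2m-1)$. Match the remaining stubs of $i$, and then those of $i'$, one at a time. The probability that the former avoid $j$ and the latter avoid $j'$ is at least
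$$\Big(1-\frac{d_j}{2m-4\Delta}\Big)^{d_i}\Big(1-\frac{d_{j'}}{2m-4\Delta}\Big)^{d_{i'}}\ge\exp(-2)-o(1).$$
In that event $e\in F_1$, and only the given stubs join $i$ to $j$. The $d_id_j$ choices of stubs thus give disjoint events, so $\Pr(e\in F_1)\ge(\exp(-2)-o(1))\,p_e$.

Counting moved pairs as at the end of Appendix A gives
$$\sum_{e\text{ moved}}p_e\ge\frac D2\cdot\frac{2m-2\Delta}{2m-1}.$$
Hence $\mathbb E|F_1|\ge D/16$ for large $n$.

**Step 2: $F_1$ is rarely small.** We use the standard switching martingale [13]. See [14] for related estimates on the asymmetry of random graphs.

The partners of the $D$ stubs determine $F_1$. Reveal them in order. Given the past, exchanging two possible partners of the current stub is a bijection between the corresponding completions of the matching. It inserts or deletes at most four edges of $G$. Each such change alters $|F_1|$ by at most one, since inserting $e$ can only add $e$ to $F_1$ and remove $\sigma^{-1}e$. So the Doob martingale of $|F_1|$ has increments bounded by 4.

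By the Azuma–Hoeffding inequality, a martingale with $D$ such increments ends at least $u$ below its start with probability at most $\exp(-u^2/(32D))$. Thus
$$\Pr(|F_1|<D/32)\le\exp(-2^{-15}D).$$

**Step 3: average over the projections.** Fix $G$ with $|F_1|\ge D/32$. Put $\eta=1/64$ and $z=1-\eta$, so that $|F_2|\le zD$. With $S$ and $T$ as in Appendix A, we have $T\setminus E=\sigma(A\cap F_1)$ and $T\cap E\subseteq\sigma(A\cap F_2)$. Also, $(1-b+bz)(1-b+b/z)=1+b(1-b)\eta^2/z$. By (3) and $|S|=|T|$,
$$\Pr(\mathcal E_\sigma\mid G,A)\le(1-b+bz)^{|T|}(1-b+b/z)^{|T\cap E|}\le(1-b\eta)^{|A\cap F_1|}(1+b\eta^2/z)^{|A\cap F_2|}.$$
Averaging over $A$ gives
$$\Pr(\mathcal E_\sigma\mid G)\le\exp\big(-ab\eta|F_1|+ab\eta^2|F_2|/z\big)\le\exp(-2^{-12}abD).$$

Combining Steps 2 and 3, we obtain $\Pr(\mathcal E_\sigma)\le2\exp(-2^{-15}abD)\le2n^{-2k(1-1/n)}$. Therefore $\Pr(\mathcal E)\le2\sum_{k\ge2}n^{-k(1-2/n)}\to0$. ∎
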